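\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\dmu}{\,{\rm d}\mu}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

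\begin{document}

\title{\sffamily Strongly rotund integral functions on decomposable spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine exactly when a convex integral function is strongly rotund on a decomposable Banach space of vector-valued functions: the integrand must be strongly rotund almost everywhere and satisfy two growth conditions. The values may lie in any separable Banach space, and the measure may be any complete $\sigma$-finite one. We make the growth conditions explicit on $L^1$, on $L^p$ and on K\"othe--Bochner spaces. On $L^1$ we also characterize a uniform version of strong rotundity, which is automatic in dimensions one and two but not in dimension three.
\end{abstract}

\section{Introduction}

In what follows $X$ is a real Banach space with dual $X^*$, and $E$ is a \emph{separable} real Banach space. Norm and weak convergence are written $\longrightarrow$ and $\weakly$. Let $f\colon X\to\RX$ be proper and convex, with domain $\dom f$ and epigraph $\epi f$. It has the \emph{Kadec property} if
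\[
x_n\weakly x\in\dom f\quad\text{and}\quad f(x_n)\longrightarrow f(x)\qquad\text{imply}\qquad x_n\longrightarrow x .
\]
Following Borwein and Lewis \cite{BL}, we call $f$ \emph{strongly rotund} when it has the Kadec property, is strictly convex on $\dom f$, and all its level sets $\{f\le\lambda\}$, $\lambda\in\RR$, are weakly compact.

Let $(S,\Sigma,\mu)$ be a complete $\sigma$-finite measure space with $\mu\neq0$. We write $L^0_E$ for the space of classes of measurable maps $S\to E$, and $L^p_E$ for the Bochner spaces. A Banach space $(L,\|\cdot\|_L)$ that is a linear subspace of $L^0_E$ will be called \emph{decomposable} if the following hold.
\begin{itemize}
\item[(D1)] For $x\in L$ and $A\in\Sigma$, we have $1_Ax\in L$ and $\|1_Ax\|_L\le\|x\|_L$.
\item[(D2)] There are sets $S_k\uparrow S$ of finite measure such that extension by zero maps $L^\infty_E(S_k)$ continuously into $L$, and restriction maps $L$ continuously into $L^1_E(S_k)$.
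\end{itemize}
Examples are $L^p_E$ for $1\le p\le\infty$, vector-valued Orlicz and Lorentz spaces, and products $L^{p_1}\times\dots\times L^{p_d}$. We fix such an $L$ and such sets $S_k$. The \emph{absolutely continuous part} of $L$ is the linear subspace
\[
L_a:=\big\{x\in L\mid \|1_{A_n}x\|_L\longrightarrow0\text{ whenever $A_n$ decreases to a null set}\big\}.
\]
A sequence in $L^0_E$ is \emph{disjoint} if its terms are supported by pairwise disjoint sets.

Let $\phi\colon S\times E\to\RX$ be a \emph{convex normal integrand}. This means that $\phi$ is $\Sigma\otimes\mathcal B(E)$-measurable and that each $\phi_s:=\phi(s,\cdot)$ is proper, lower semicontinuous and convex. For $x\in L^0_E$ we abbreviate $s\mapsto\phi_s(x(s))$ to $\phi(x)$ and put
\[
I_\phi(x):=\int_S\phi(x)\dmu ,
\]
with the value $+\infty$ if the positive part of $\phi(x)$ is not integrable. We always assume that $I_\phi$ is proper on $L$, that is, it never equals $-\infty$ on $L$ and is finite at some $x_0\in L$.

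Borwein and Lewis \cite{BL} characterized the strong rotundity of $I_\phi$ on $L^1$ for a fixed function $\phi$ of one real variable. Borwein and Yao \cite{BY} took up the case where $E=\RR^d$, $L=L^1_E$, $\mu$ is finite and $\phi$ does not depend on $s$. Their main result \cite[Theorem~3.8]{BY} gives strong rotundity for $\phi(z)=\sum_{i=1}^d\phi_i(z_i)$, provided each $\dom\phi_i$ has interior and each conjugate $\phi_i^*$ is differentiable on $\RR$. Using Visintin's theorem \cite{Vis}, they extend it to all strictly convex $\phi$ with $\phi^*$ differentiable on $\RR^d$ \cite[Theorem~6.4]{BY}.

The separate ingredients of strong rotundity have been studied more generally. Rockafellar \cite{RockWC} characterized weak compactness of the level sets in $L^1_{\RR^d}$ for nonatomic $\mu$. For weak compactness in $L^1_E$, including sets of selections, see \cite{CV,DRS,Klei}. Visintin's theorem has been carried to $L^1_E$ under denting point and related hypotheses \cite{ACV,Bal,Rze}, and necessary conditions for functionals of gradients appear in \cite{Syc}. For the Kadec--Klee property and rotundity of Bochner and K\"othe--Bochner \emph{norms}, see \cite{FL,LL,Lin,ST}.

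Here we give necessary and sufficient conditions for strong rotundity for every $E$, $\mu$, $\phi$ and $L$ as above. No reflexivity, smoothness or interior point is assumed, and no description of $L^*$ is used. To our knowledge such a characterization was not available even on $L^1_E$ with $E$ infinite-dimensional, where the hypotheses of \cite{BY} no longer suffice (Example~\ref{ex:hilbert}). We also show that the hypotheses of \cite[Theorem~3.8]{BY} yield a strictly stronger conclusion than strong rotundity.

\subsection{Organization of the paper}
Section~\ref{s:pre} contains the quoted facts and four lemmas. The main result, Theorem~\ref{t:main}, is proved in Section~\ref{s:main}. Its growth conditions are worked out for concrete spaces in Section~\ref{s:growth}. Section~\ref{s:unif} treats the uniform property, and Section~\ref{s:ex} gives examples and an application to best entropy estimation.

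\section{Preliminary results}\label{s:pre}

We use the classical theorems of Egorov, Scheff\'e, Mazur, Milman and Eberlein--\v Smulian freely. The last is taken to include the statement that every weak closure point of a relatively weakly compact set is the weak limit of a sequence from that set.

\begin{fact}[von Neumann and Aumann]\label{f:sel}
\emph{(See \cite[Theorems~III.22 and III.23]{CV}.)}
Let $P$ be a Polish space and $G\in\Sigma\otimes\mathcal B(P)$. Then the projection $T$ of $G$ on $S$ is measurable, and there is a measurable $p\colon T\to P$ with $(s,p(s))\in G$ for all $s\in T$.
\end{fact}

In particular, infima and suprema over $P$ of jointly measurable functions are measurable.

We call $(w_n)$ a \emph{tail sequence} of $(v_n)$ if $w_n\in\conv\{v_k\mid k\ge n\}$ for every $n$. Subsequences and tail sequences of $(w_n)$ are again tail sequences of $(v_n)$. Every sequence in a weakly compact set has a norm convergent tail sequence. Put
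\[
\theta\big((v_n)\big):=\inf_{n}\dist\big(\conv\{v_1,\dots,v_n\},\ \conv\{v_k\mid k>n\}\big).
\]
If $\theta((v_n))>0$, then no tail sequence of $(v_n)$ is Cauchy. As an infimum of continuous functions, $\theta$ is Borel on $E^\NN$.

\begin{fact}[James]\label{f:james}
\emph{(See \cite{James}.)}
A closed convex set $K\subseteq X$ that is not weakly compact contains a sequence $(v_n)$ with $\theta((v_n))>0$.
\end{fact}

This is usually stated for bounded $K$. If $K$ is unbounded, some $x^*\in X^*$ is unbounded above on $K$, and it suffices to arrange $\scal{v_{n+1}-v_n}{x^*}\ge1$ for all $n$.

\begin{fact}[Koml\'os; Delbaen and Schachermayer]\label{f:kom}
\emph{(See \cite[Lemma~A1.1]{DS}.)}
Every sequence of measurable functions $S\to\left[0,+\infty\right[$ has a tail sequence that converges almost everywhere in $[0,+\infty]$.
\end{fact}

\begin{fact}[Diestel, Ruess and Schachermayer]\label{f:drs}
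\emph{(See \cite{DRS}.)}
Let $\nu$ be a finite measure and $(z_n)$ a uniformly bounded sequence in $L^1_E(\nu)$. If $\{z_n(s)\mid n\in\NN\}$ is relatively weakly compact for almost all $s$, then $(z_n)$ is relatively weakly compact in $L^1_E(\nu)$.
\end{fact}

\begin{fact}\label{f:usc}
\emph{(See \cite[Theorems~10.1 and 10.2]{RockCA}.)}
Let $f\colon\RR^d\to\RX$ be convex. Then $f$ is continuous relative to the relative interior of $\dom f$, and upper semicontinuous relative to every simplex in $\dom f$.
\end{fact}

\begin{fact}[Borwein and Lewis]\label{f:BL}
\emph{(See \cite[Theorem~2.9]{BL}.)}
Let $f$ be strongly rotund on $X$, and let closed convex sets $C_n$ decrease to a set $C_\infty$ that meets $\dom f$. Then $f$ has a unique minimizer $x_n$ on $C_n$ for each $n\in\NN\cup\{\infty\}$. Moreover, $f(x_n)\longrightarrow f(x_\infty)$ and $x_n\longrightarrow x_\infty$.
\end{fact}

Fix a countable $\QQ$-linear subspace $\mathcal D$ of $E^*$ that separates the points of $E$. By the Mackey--Arens and Hahn--Banach theorems, $\mathcal D$ is dense for the Mackey topology $\tau(E^*,E)$. Thus each element of $E^*$ can be approximated from $\mathcal D$ uniformly on any given weakly compact convex set.

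The next lemma is a global form of the principle that an extreme point of continuity is a denting point \cite{LLT}.

\begin{lemma}\label{l:affine}
Let $f\colon E\to\RX$ be strongly rotund, $u\in\dom f$ and $\varepsilon>0$. Then there is $(v^*,c)\in\mathcal D\times\QQ$ such that
\begin{equation}\label{e:affine}
\|v-u\|+|f(v)-f(u)|\le\varepsilon+\scal{v-u}{v^*}+c\big(f(v)-f(u)\big),\quad\forall v\in\dom f.
\end{equation}
\end{lemma}

\begin{proof}
Give $Z:=E\times\RR$ the sum norm, and set
\[
C:=\epi f-(u,f(u)),\qquad K:=\{w\in C\mid\|w\|\le1\}.
\]
The set $K$ is closed and convex and lies in $(\{f\le f(u)+1\}-u)\times[-1,1]$, so it is weakly compact. By strict convexity, $0$ is an extreme point of $K$. If $(v_n-u,r_n-f(u))\in K$ tends weakly to $0$, then
\[
f(u)\le\liminf f(v_n)\le\limsup f(v_n)\le\lim r_n=f(u),
\]
and the Kadec property gives $v_n\longrightarrow u$. Hence weakly null sequences in $K$ are norm null.

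Let $Q\subseteq K\times[0,1]$ be the closed convex hull of $H:=\{(w,t)\mid w\in K,\ 0\le t\le\|w\|\}$, and let $\tau:=\max\{t\mid(0,t)\in Q\}$. Then $(0,\tau)$ is an extreme point of the weakly compact set $Q$. By the theorems of Milman and Eberlein--\v Smulian, it is the weak limit of a sequence $(w_n,t_n)$ in $H$. Since $t_n\le\|w_n\|\longrightarrow0$, we get $\tau=0$.

Put $\eta:=\min\{\varepsilon,1\}/4$. As $(0,\eta)\notin Q$, there are $\ell\in Z^*$ and $\beta\in\RR$ with $\beta t-\ell(w)<\beta\eta$ for all $(w,t)\in Q$. Taking $(w,t)=(0,0)$ shows that $\beta>0$, so we may take $\beta=1$. After approximating $\ell$ uniformly on $K$, we obtain $\ell\in\mathcal D\times\QQ$ with
\[
\|w\|\le2\eta+\ell(w),\quad\forall w\in K.
\]
If $w\in C$ and $\|w\|>1$, then $w/\|w\|\in K$, so $\ell(w)\ge(1-2\eta)\|w\|\ge\|w\|/2$. Therefore $\|w\|\le4\eta+2\ell(w)$ on all of $C$, and $(v^*,c):=2\ell$ satisfies \eqref{e:affine}.
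\end{proof}

\subsection{Decomposable spaces}

We say that $x_n$ converges to $x$ \emph{locally weakly} if $x_n|_{S_k}\weakly x|_{S_k}$ in $L^1_E(S_k)$ for every $k$. By (D2), weak convergence in $L$ implies local weak convergence, and every norm convergent sequence in $L$ has a subsequence converging almost everywhere.

\begin{lemma}\label{l:ident}
Let $(x_n)$ lie in a weakly compact subset of $L$, and let $x\in L^0_E$. Suppose that $\scal{x_n(s)-x(s)}{v^*}\longrightarrow0$ almost everywhere for each $v^*\in\mathcal D$. Then $x\in L$ and $x_n\weakly x$ in $L$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence with a weak limit $y\in L$. Along it, $\scal{x_n}{v^*}$ tends to $\scal{y}{v^*}$ weakly in $L^1(S_k)$ and to $\scal{x}{v^*}$ almost everywhere. These limits agree by Mazur's theorem. Since $\mathcal D$ is countable and separating, $y=x$.
\end{proof}

If $D_j$ are pairwise disjoint measurable sets, then $\bigcup_{i\ge j}D_i\downarrow\varnothing$, so (D1) gives
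\begin{equation}\label{e:ac}
\|1_{D_j}z\|_L\longrightarrow0,\quad\forall z\in L_a .
\end{equation}
We also need a gliding hump argument of the usual Kadec--Pe\l czy\'nski kind.

\begin{lemma}\label{l:hump}
Let $z_n\in L_a$ tend to $0$ almost everywhere. Then there are a subsequence $(z_{n_j})$ and pairwise disjoint $D_j\in\Sigma$ such that $\|z_{n_j}-1_{D_j}z_{n_j}\|_L\longrightarrow0$.
\end{lemma}

\begin{proof}
Egorov's theorem provides increasing sets $B_k\subseteq S_k$ that cover almost all of $S$ and on each of which $z_n\longrightarrow0$ uniformly. For fixed $k$ we have $\lim_n\|1_{B_k}z_n\|_L=0$ by (D2). For fixed $n$ we have $\lim_k\|1_{S\setminus B_k}z_n\|_L=0$. Starting from $k_1=1$, choose alternately $n_j>n_{j-1}$ and $k_{j+1}>k_j$ with
\[
\|1_{B_{k_j}}z_{n_j}\|_L<1/j\quad\text{and}\quad\|1_{S\setminus B_{k_{j+1}}}z_{n_j}\|_L<1/j .
\]
Then take $D_j:=B_{k_{j+1}}\setminus B_{k_j}$.
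\end{proof}

\subsection{Basic properties of $I_\phi$}

\begin{lemma}\label{l:lsc}
Suppose that almost every $\phi_s$ has weakly compact level sets, and that every $x\in L^0_E$ with $I_\phi(x)<+\infty$ belongs to $L$. Then the following hold.
\begin{enumerate}
\item[(i)] There is $\bar x\in L$ with $\bar x(s)\in\argmin\phi_s$ almost everywhere, and $m:=\phi(\bar x)$ is integrable.
\item[(ii)] If $x_n,x\in L$ and $x_n$ converges to $x$ locally weakly, then $\int_A\phi(x)\dmu\le\liminf\int_A\phi(x_n)\dmu$ for every $A\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The minimum of $\phi_s$ is attained almost everywhere, and Fact~\ref{f:sel} gives a measurable minimizer $\bar x$. Since $I_\phi(\bar x)\le I_\phi(x_0)$, we have $\bar x\in L$. As $I_\phi$ is proper on $L$, the value $I_\phi(\bar x)$ is finite.

(ii): The function $z\mapsto\int_{A\cap S_k}(\phi(z)-m)\dmu$ is convex on $L^1_E(S_k)$ and lower semicontinuous by Fatou's lemma. So it is weakly lower semicontinuous, and
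\[
\int_{A\cap S_k}(\phi(x)-m)\dmu\le\liminf\int_A(\phi(x_n)-m)\dmu .
\]
Now let $k\longrightarrow\infty$.
\end{proof}

\begin{remark}\label{r:norm}
To \emph{normalize $\phi$ at $x_0$} means to replace $\phi_s$, off a null set, by $v\mapsto\phi_s(x_0(s)+v)-\phi_s(x_0(s))$. This only translates the graphs of $\phi_s$ and $I_\phi$. Afterwards $x_0=0$, $\phi_s(0)=0$, and
\[
I_\phi(1_Ax)=\int_A\phi(x)\dmu,\quad\forall x\in L^0_E,\ \forall A\in\Sigma .
\]
If we normalize at the point $\bar x$ of Lemma~\ref{l:lsc}, then in addition $\phi\ge0$.
\end{remark}

\section{Strong rotundity of $I_\phi$}\label{s:main}

Fix any $x_0\in L$ at which $I_\phi$ is finite. The two growth conditions are these.
\begin{itemize}
\item[(G1)] If $y\in L^0_E$ and $I_\phi(x_0+y)<+\infty$, then $y\in L_a$.
\item[(G2)] If $(y_n)$ is a disjoint sequence in $L$ and $\sup_nI_\phi(x_0+y_n)<+\infty$, then $y_n\weakly0$.
\end{itemize}
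In the proofs of this section $\phi$ is normalized at $x_0$.

\begin{proposition}\label{p:wc}
The level sets of $I_\phi$ are weakly compact in $L$ if and only if almost every $\phi_s$ has weakly compact level sets and {\rm(G1)} and {\rm(G2)} hold.
\end{proposition}

\begin{proof}
``$\Rightarrow$'': A disjoint sequence tends to $0$ pointwise, so (G2) follows from Lemma~\ref{l:ident}.

Next we show (G1). Let $I_\phi(y)<+\infty$ and $\lambda:=\int_S\max\{\phi(y),0\}\dmu$. Then $I_\phi(1_Ay)\le\lambda<+\infty$ for every $A\in\Sigma$. The truncations $1_{S_k\cap\{\|y\|\le k\}}\,y$ belong to $L$ and converge pointwise to $y$, so $y\in L$ by Lemma~\ref{l:ident}. If $A_n$ decreases to a null set, the same lemma gives $1_{A_n}y\weakly0$. Given $\varepsilon>0$, some convex combination $w$ of $1_{A_1}y,\dots,1_{A_N}y$ therefore has $\|w\|_L<\varepsilon$. For $n\ge N$ we have $1_{A_n}y=1_{A_n}w$, whence $\|1_{A_n}y\|_L<\varepsilon$. Thus $y\in L_a$.

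Finally, consider the measurable set
\[
G:=\big\{(s,(v_n))\in S\times E^\NN\mid\sup_n\phi_s(v_n)<+\infty,\ \theta((v_n))>0\big\}.
\]
By Fact~\ref{f:james}, it suffices to show that its projection is null. Suppose not, and take a measurable selection $(v_n(s))$ by Fact~\ref{f:sel}. There are $N\in\NN$ and a subset $T$ of the projection, with $0<\mu(T)<+\infty$, on which $\sup_n\phi(v_n)\le N$. The functions $1_Tv_n$ belong to $L$ by (G1), and they lie in one level set of $I_\phi$. Some tail sequence thus converges in $L$ and, after extraction, almost everywhere. This is impossible, since $\theta((v_n(s)))>0$ for $s\in T$.

``$\Leftarrow$'': Lemma~\ref{l:lsc} applies, so $m$ is integrable and $K:=\{x\in L\mid I_\phi(x)\le\lambda\}$ is closed and convex. By Fact~\ref{f:james}, it suffices to show that each sequence $(x_n)$ in $K$ has a norm convergent tail sequence.

The functions $\phi(x_n)-m\ge0$ have bounded integrals. By Fact~\ref{f:kom} and Fatou's lemma, they have a tail sequence with an almost everywhere finite limit. Form $g_n$ from $(x_n)$ with the same convex coefficients. By convexity, $\sup_n\phi(g_n)<+\infty$ almost everywhere. Hence, for almost all $s$, the set $\{g_n(s)\mid n\in\NN\}$ is relatively weakly compact and $b(s):=1+\sup_n\|g_n(s)\|$ is finite.

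Apply Fact~\ref{f:drs} to $(g_n/b)$ and a finite measure $\nu$ equivalent to $\mu$. Some tail sequence of $(g_n/b)$ then converges in $L^1_E(\nu)$ and almost everywhere. Multiplying by $b$, we obtain a tail sequence $(u_n)$ of $(x_n)$ that converges almost everywhere to some $u\in L^0_E$. We have $u_n\in K$, and $I_\phi(u)\le\lambda$ by Fatou's lemma. So $u_n,u\in L_a$ by (G1).

Lemma~\ref{l:hump} applied to $u_n-u$, together with \eqref{e:ac} applied to $u$, yields a subsequence and disjoint sets $D_j$ with
\[
\|u_{n_j}-u-1_{D_j}u_{n_j}\|_L\longrightarrow0 .
\]
Since $I_\phi(1_{D_j}u_{n_j})\le\lambda+\|m\|_1$, condition (G2) gives $1_{D_j}u_{n_j}\weakly0$. Hence $u_{n_j}\weakly u$, and Mazur's theorem supplies the required tail sequence.
\end{proof}

The first step of the next proof is the localization argument of \cite[Lemma~3.5]{BL}. The second, from denting points to convergence in measure, is in the spirit of \cite{Bal,LL,Rze}.

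\begin{proposition}\label{p:kadec}
Suppose that almost every $\phi_s$ is strongly rotund and that {\rm(G1)} holds. Let $x_n,x\in L$, with $x_n$ converging to $x$ locally weakly and $I_\phi(x_n)\longrightarrow I_\phi(x)<+\infty$. Then $\|x_n-x\|_L\longrightarrow0$. In particular, $I_\phi$ has the Kadec property on $L$.
\end{proposition}

\begin{proof}
The hypotheses pass to subsequences, so it is enough to find one subsequence converging to $x$ in $L$. We may assume that every $I_\phi(x_n)$ is finite. Lemma~\ref{l:lsc}(ii), used for both $A$ and $S\setminus A$, gives
\begin{equation}\label{e:loc}
\int_A\phi(x_n)\dmu\longrightarrow\int_A\phi(x)\dmu,\quad\forall A\in\Sigma .
\end{equation}

We claim that $d_n:=\|x_n(\cdot)-x(\cdot)\|+|\phi(x_n)-\phi(x)|$ tends to $0$ in measure on each $S_k$. Let $\varepsilon>0$, and enumerate $\mathcal D\times\QQ$ as $(v_j^*,c_j)_{j\in\NN}$. Discard the null set where $\phi(x)=+\infty$. Let $T_j$ be the set of $s\in S_k$ for which \eqref{e:affine} holds with $f=\phi_s$, $u=x(s)$ and $(v^*,c)=(v_j^*,c_j)$. Its complement in $S_k$ is the projection of a measurable set, so $T_j\in\Sigma$. By Lemma~\ref{l:affine}, the sets $A_j:=T_j\setminus\bigcup_{i<j}T_i$ partition $S_k$ up to a null set. Integrating \eqref{e:affine} gives
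\[
\int_{A_j}d_n\dmu\le\varepsilon\mu(A_j)+\int_{A_j}\scal{x_n-x}{v_j^*}\dmu+c_j\int_{A_j}\big(\phi(x_n)-\phi(x)\big)\dmu .
\]
The last two terms tend to $0$, by local weak convergence and \eqref{e:loc}. Consequently, for every $J$,
\[
\limsup_n\int_{S_k}\min\{1,d_n\}\dmu\le\varepsilon\mu(S_k)+\sum_{j>J}\mu(A_j).
\]
Letting $J\longrightarrow\infty$ and then $\varepsilon\downarrow0$ proves the claim.

Pass to a subsequence with $d_n\longrightarrow0$ almost everywhere. Scheff\'e's lemma, applied to $\phi(x_n)-m\ge0$, shows that $\phi(x_n)\longrightarrow\phi(x)$ in $L^1$. After a further extraction there is an integrable $h\ge0$ with $\phi(x_n)\le h$ for all $n$. By (G1) we have $x_n,x\in L_a$, so Lemma~\ref{l:hump} gives a subsequence and disjoint sets $D_j$ with
\[
\|x_{n_j}-x-1_{D_j}(x_{n_j}-x)\|_L\longrightarrow0 .
\]
Define $y:=\sum_j1_{D_j}x_{n_j}$ pointwise. Then $\phi(y)\le h$, and so $y\in L_a$ by (G1). By \eqref{e:ac},
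\[
\|1_{D_j}(x_{n_j}-x)\|_L=\|1_{D_j}(y-x)\|_L\longrightarrow0 .
\]
Hence $\|x_{n_j}-x\|_L\longrightarrow0$.
\end{proof}

For a proper convex $f$ and $u,v\in\dom f$, write
\[
\Delta_f(u,v):=\tfrac12f(u)+\tfrac12f(v)-f\big(\tfrac{u+v}2\big)\ge0 .
\]
Strict convexity says that $\Delta_f(u,v)>0$ whenever $u\ne v$. For $x,y\in L$ with $I_\phi(x)$ and $I_\phi(y)$ finite,
\begin{equation}\label{e:gap}
\Delta_{I_\phi}(x,y)=\int_S\Delta_{\phi_s}\big(x(s),y(s)\big)\dmu(s).
\end{equation}

We can now prove the main result.

\begin{theorem}[Strong rotundity]\label{t:main}
Let $E$ be a separable Banach space, $L\subseteq L^0_E$ a decomposable Banach space, and $\phi$ a convex normal integrand with $I_\phi$ proper on $L$. Then $I_\phi$ is strongly rotund on $L$ if and only if $\phi_s$ is strongly rotund for almost every $s$ and {\rm(G1)} and {\rm(G2)} hold.
\end{theorem}

\begin{proof}
``$\Leftarrow$'': Combine Propositions~\ref{p:wc} and \ref{p:kadec} with \eqref{e:gap}.

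``$\Rightarrow$'': Proposition~\ref{p:wc} gives (G1), (G2), and weak compactness of the level sets of almost every $\phi_s$.

Suppose that strict convexity of $\phi_s$ fails on a set that is not null. Apply Fact~\ref{f:sel} to the set of $(s,u,v)$ with $u,v\in\dom\phi_s$, $u\ne v$ and $\Delta_{\phi_s}(u,v)=0$. We obtain measurable $u,v$ with these properties on a set $T$ of finite positive measure. After shrinking $T$, both $\phi(u)$ and $\phi(v)$ are bounded there. By (G1), $1_Tu$ and $1_Tv$ are distinct points of $L$, and $\Delta_{I_\phi}(1_Tu,1_Tv)=0$ by \eqref{e:gap}. This contradicts the strict convexity of $I_\phi$.

Now let $G$ be the set of $(s,u,(v_n))\in S\times E\times E^\NN$ such that
\begin{gather*}
\phi_s(u)<+\infty,\qquad|\phi_s(v_n)-\phi_s(u)|\le1/n\quad\forall n,\\
\inf_n\|v_n-u\|>0,\qquad\scal{v_n-u}{v^*}\longrightarrow0\quad\forall v^*\in\mathcal D .
\end{gather*}
It is measurable because $\mathcal D$ is countable. Its projection contains every $s$ at which $\phi_s$ lacks the Kadec property. Suppose the projection is not null, and take a measurable selection $(u,(v_n))$. There are $k,N\in\NN$ and $T\subseteq S_k$ of positive measure on which $|\phi(u)|\le N$ and $\inf_n\|v_n-u\|\ge1/N$.

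By (G1), $x_n:=1_Tv_n$ and $x:=1_Tu$ belong to $L$, and $|I_\phi(x_n)-I_\phi(x)|\le\mu(T)/n$. So $(x_n)$ lies in a weakly compact level set, and Lemma~\ref{l:ident} gives $x_n\weakly x$. The Kadec property of $I_\phi$ yields $x_n\longrightarrow x$ in $L$, hence in $L^1_E(S_k)$. But $\int_{S_k}\|x_n-x\|\dmu\ge\mu(T)/N$, a contradiction.
\end{proof}

\begin{remark}
None of the three conditions follows from the other two. Take $E=\RR$, Lebesgue measure on $[0,1]$ and $x_0=0$, and let $\iota$ be $0$ on $[-1,1]$ and $+\infty$ elsewhere. For $\phi=\iota$ on $L^1$, only the pointwise condition fails. For $\phi(v)=v^2+\iota(v)$ on $L^\infty$, only (G1) fails. For $\phi(v)=\sqrt{1+v^2}$ on $L^1$, only (G2) fails.
\end{remark}

\section{The growth conditions in concrete spaces}\label{s:growth}

For $r\ge0$ define the measurable function
\[
h_r(s):=\sup_{\|v^*\|\le r}\phi_s^*(v^*)=\sup_{v\in E}\big(r\|v\|-\phi_s(v)\big).
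\]
The following condition adapts that of \cite{RockWC} to atoms and to infinite dimension.
\begin{itemize}
\item[(G)] For each $r>0$, the function $h_r$ is integrable outside some finite (possibly empty) union $F_r$ of atoms.
\end{itemize}

\begin{theorem}\label{t:L1}
Let $L=L^1_E$. Then $I_\phi$ is strongly rotund if and only if almost every $\phi_s$ is strongly rotund and {\rm(G)} holds.
\end{theorem}

\begin{proof}
Normalizing at $x_0$ changes $h_r$ by at most the integrable function $r\|x_0(\cdot)\|+|\phi(x_0)|$, so it does not affect (G). After normalization, $h_r\ge0$.

``$\Leftarrow$'': Let $I_\phi(y)<+\infty$. Since $\|y(\cdot)\|\le h_1+\phi(y)$, the function $y$ is integrable off $F_1$. Each atom has finite measure and $y$ is almost everywhere constant on it. So $y\in L=L_a$, which is (G1).

Let $y_n$ be supported by disjoint sets $D_n$, with $I_\phi(y_n)\le\lambda$. For fixed $r$ we have $\mu(D_n\cap F_r)=0$ for large $n$, and therefore
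\[
r\|y_n\|_1\le\int_{D_n}h_r\dmu+\lambda\longrightarrow\lambda .
\]
As $r$ is arbitrary, we have shown that
\begin{equation}\label{e:null}
(y_n)\text{ disjoint and }\sup_nI_\phi(y_n)<+\infty\quad\Longrightarrow\quad\|y_n\|_1\longrightarrow0 .
\end{equation}
This implies (G2), and Theorem~\ref{t:main} applies.

``$\Rightarrow$'': The pointwise condition comes from Theorem~\ref{t:main}. By Lemma~\ref{l:lsc}, we may take $x_0=\bar x$ and normalize there, so that $\phi\ge0$. Suppose that (G) fails for some $r$.

There are then disjoint sets $D_n$ with $\int_{D_n}h_r\dmu>2$. This is clear if $\{h_r=+\infty\}$ contains infinitely many disjoint sets of positive measure. Otherwise that set is null or a finite union of atoms. On its complement the measure $h_r\dmu$ is then $\sigma$-finite and infinite, and the sets $D_n$ can be found there.

Fix $n$. For large $k$, the function $g:=\frac12\min\{h_r,k\}1_{D_n\cap S_k}$ has integral greater than $1$, and $g<h_r$ wherever $g>0$. Fact~\ref{f:sel} gives a measurable $y_n$, vanishing where $g=0$, with $r\|y_n(\cdot)\|-\phi(y_n)\ge g$. Replace $y_n$ by $1_{\{\|y_n\|\le N\}}y_n$ with $N$ large. Then $y_n\in L^1_E$ and
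\[
a_n:=r\|y_n\|_1\ge1+I_\phi(y_n)\ge1 .
\]
By convexity $I_\phi(y_n/a_n)\le1$, while $\|y_n/a_n\|_1=1/r$. A disjoint sequence of constant positive norm in $L^1_E$ is equivalent to the unit vector basis of $\ell^1$, so it is not weakly null. This contradicts (G2).
\end{proof}

By a \emph{K\"othe space} we mean a decomposable Banach space $\Lambda\subseteq L^0_\RR$ such that $|u|\le|u'|$, with $u\in L^0_\RR$ and $u'\in\Lambda$, implies $u\in\Lambda$ and $\|u\|_\Lambda\le\|u'\|_\Lambda$. The K\"othe--Bochner space $\Lambda(E):=\{x\in L^0_E\mid\|x(\cdot)\|\in\Lambda\}$ is then decomposable. On such a space the growth conditions reduce to a scalar embedding.

If almost every $\phi_s$ is strongly rotund, let $\bar x(s)$ be its minimizer, and set
\begin{gather*}
\psi_s(v):=\phi_s(\bar x(s)+v)-\phi_s(\bar x(s)),\qquad k_r(s):=\sup_{v\in E}\big(r\|v\|-\psi_s(v)\big),\\
M_s(t):=\sup_{0\le r\in\QQ}\big(r|t|-k_r(s)\big),\qquad U:=\{u\in L^0_\RR\mid I_M(u)\le1\}.
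\end{gather*}
Then $M$ is an even, nonnegative convex normal integrand on $S\times\RR$ with $M_s(0)=0$. The set $U$ is the unit ball of the Musielak--Orlicz space of $M$.

\begin{theorem}\label{t:kothe}
Let $\Lambda$ be a K\"othe space and $L=\Lambda(E)$.
\begin{enumerate}
\item[(i)] $I_\phi$ is strongly rotund if and only if almost every $\phi_s$ is strongly rotund, $\bar x\in L$, and $U$ is a relatively weakly compact subset of $\Lambda$.
\item[(ii)] If $\Lambda$ is reflexive, then $I_\phi$ is strongly rotund if and only if almost every $\phi_s$ is strongly rotund and every $x\in L^0_E$ with $I_\phi(x)<+\infty$ belongs to $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:main} and Lemma~\ref{l:lsc}, either side of either equivalence implies that almost every $\phi_s$ is strongly rotund and that $\bar x\in L$. We assume this and take $x_0=\bar x$.

For $t>0$ let $\rho_s(t):=\inf\{\psi_s(v)\mid\|v\|=t\}$. If $0\le r\le\rho_s(t)/t$, convexity gives $\psi_s(v)\ge r\|v\|$ for $\|v\|\ge t$, and so $k_r(s)\le rt$. It follows that $M_s(2t)\ge\rho_s(t)$. Since $\psi_s$ has bounded level sets, $M_s$ has compact level sets. Also $M_s(\|v\|)\le\psi_s(v)$ by definition. Using Fact~\ref{f:sel} with a positive error function of integral $1$, we obtain two comparisons.
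\begin{itemize}
\item[(a)] $I_M(\|y(\cdot)\|)\le I_\psi(y)$ for every $y\in L^0_E$.
\item[(b)] If $I_M(u)<+\infty$, there is $y\in L^0_E$ with $\|y(\cdot)\|=|u|/2$ and $I_\psi(y)\le I_M(u)+1$.
\end{itemize}

(i): We have $y\in L_a$ exactly when $\|y(\cdot)\|\in\Lambda_a$. For a disjoint sequence $(y_n)$ in $L$, the map $y_n\mapsto\|y_n(\cdot)\|$ extends to a linear isometry of the spans, so one sequence is weakly null exactly when the other is. The same holds for $u_n\mapsto|u_n|$ in $\Lambda$. By (a) and (b), conditions (G1) and (G2) for $\psi$ on $L$ are thus equivalent to (G1) and (G2) for $M$ on $\Lambda$, with base point $0$.

If the latter hold, then $U\subseteq\Lambda$, and $U$ is weakly compact by Proposition~\ref{p:wc}. Conversely, let $U$ be relatively weakly compact in $\Lambda$. The level set of $I_M$ at height $\lambda$ is closed and convex and lies in $\max\{1,\lambda\}U$. So it is weakly compact, and Proposition~\ref{p:wc} gives (G1) and (G2) for $M$. Now apply Theorem~\ref{t:main}.

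(ii): Necessity follows from (G1). For sufficiency, (b) gives $U\subseteq\Lambda$, and by (i) it remains to show that $U$ is bounded. Otherwise choose $u_n\in U$ with $\|u_n\|_\Lambda\ge4^n$. By convexity and monotone convergence, $u:=\sum_n2^{-n}|u_n|$ is finite almost everywhere and belongs to $U$. Then $\|u\|_\Lambda\ge2^n$ for all $n$, which is absurd.
\end{proof}

For integrands that do not depend on $s$, separability can be dropped.

\begin{corollary}\label{c:auto}
Let $X$ be any Banach space, let $\mu$ be finite, and let $\phi\colon X\to\RX$ be proper, lower semicontinuous and convex.
\begin{enumerate}
\item[(i)] Suppose that $S$ is not a finite union of atoms. Then $I_\phi$ is strongly rotund on $L^1_X$ if and only if $\phi$ is strongly rotund and $\phi(v)/\|v\|\longrightarrow+\infty$ as $\|v\|\longrightarrow\infty$.
\item[(ii)] Suppose that $\mu$ is nonatomic and $1<p<\infty$. Then $I_\phi$ is strongly rotund on $L^p_X$ if and only if $\phi$ is strongly rotund and $\liminf_{\|v\|\to\infty}\phi(v)/\|v\|^p>0$.
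\end{enumerate}
\end{corollary}

\begin{proof}
Since $\phi$ has a continuous affine minorant, $I_\phi$ is proper. All the properties involved can be tested on sequences. Each sequence in $L^p_X$ lies in $L^p_E$ for some closed separable subspace $E$ that meets $\dom\phi$. So we may assume that $X=E$.

(i): Each $h_r$ is constant, so (G) says that $h_r<+\infty$ for all $r$. This is equivalent to the stated growth. Apply Theorem~\ref{t:L1}.

(ii): We use Theorem~\ref{t:kothe}(ii). The growth condition gives $\phi\ge c\|\cdot\|^p-a$ for some $c>0$ and $a\in\RR$, so $I_\phi(x)<+\infty$ forces $x\in L^p_E$. If the growth condition fails, choose $v_n$ with $\|v_n\|^p\ge2^n/\mu(S)$ and $\phi(v_n)\le2^{-n}\|v_n\|^p$. Choose disjoint $D_n$ with $\mu(D_n)=\|v_n\|^{-p}$. Let $x$ equal $v_n$ on $D_n$ and a fixed point of $\dom\phi$ elsewhere. Then $I_\phi(x)<+\infty$ but $x\notin L^p_E$.
\end{proof}

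\section{Uniform strong rotundity}\label{s:unif}

\begin{definition}
A strongly rotund function $f$ is \emph{uniformly strongly rotund} if it is uniformly convex on each level set, that is, if
\[
\delta_f(\varepsilon,t):=\inf\big\{\Delta_f(u,v)\mid f(u)\le t,\ f(v)\le t,\ \|u-v\|\ge\varepsilon\big\}>0,\quad\forall\varepsilon>0,\ \forall t\in\RR .
\]
Here $\inf\varnothing=+\infty$.
\end{definition}

The next theorem asks for no uniformity in $s$.

\begin{theorem}\label{t:unif}
Let $L=L^1_E$. Then $I_\phi$ is uniformly strongly rotund if and only if almost every $\phi_s$ is uniformly strongly rotund and {\rm(G)} holds.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:L1}, either side implies (G) and the strong rotundity of $I_\phi$ and of almost every $\phi_s$. Normalize at $\bar x$, so that $\phi\ge0$.

``$\Rightarrow$'': Suppose that the pointwise property fails on a set that is not null. Fact~\ref{f:sel} gives measurable $u_n,v_n$, a number $N$ and a set $T$ of finite positive measure such that, for all $s\in T$ and all $n$,
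\[
\phi_s(u_n(s))\le N,\quad\phi_s(v_n(s))\le N,\quad\|u_n(s)-v_n(s)\|\ge\tfrac1N,\quad\Delta_{\phi_s}(u_n(s),v_n(s))\le\tfrac1n .
\]
By (G1), $1_Tu_n$ and $1_Tv_n$ belong to $L$. By \eqref{e:gap}, they show that $\delta_{I_\phi}(\mu(T)/N,N\mu(T))=0$, a contradiction.

``$\Leftarrow$'': Suppose that $I_\phi(x_n)\le t$, $I_\phi(y_n)\le t$ and $\Delta_{I_\phi}(x_n,y_n)\longrightarrow0$. It suffices to show that a subsequence of $z_n:=x_n-y_n$ is norm null. By \eqref{e:gap}, we may assume that $\Delta_{\phi_s}(x_n(s),y_n(s))\longrightarrow0$ almost everywhere. Fix $\varepsilon,N>0$. Since $\delta_{\phi_s}(\varepsilon,N)>0$, almost every $s$ belongs to only finitely many of the sets
\[
\{\|z_n\|\ge\varepsilon\}\cap\{\phi(x_n)\le N\}\cap\{\phi(y_n)\le N\}.
\]
Markov's inequality then gives $\limsup_n\mu(S_k\cap\{\|z_n\|\ge\varepsilon\})\le2t/N$. As $N$ is arbitrary, $z_n\longrightarrow0$ in measure on each $S_k$, and hence almost everywhere along a subsequence. By Lemma~\ref{l:hump} and \eqref{e:null},
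\[
\|z_{n_j}\|_1\le\|z_{n_j}-1_{D_j}z_{n_j}\|_1+\|1_{D_j}x_{n_j}\|_1+\|1_{D_j}y_{n_j}\|_1\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{p:fd}
A strongly rotund $f\colon\RR^d\to\RX$ is uniformly strongly rotund in each of the following cases:
\begin{enumerate}
\item[(i)] $\dom f$ is open;
\item[(ii)] $d\le2$;
\item[(iii)] $f(z)=\sum_if_i(z^i)$, where the $f_i$ are proper, lower semicontinuous and convex, and the $z^i$ partition the coordinates into blocks of size at most two.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) and (ii): Suppose that $\delta_f(\varepsilon,t)=0$. By compactness there are $u_n\longrightarrow u$ and $v_n\longrightarrow v$ in $\{f\le t\}$ with $u\ne v$ and $\Delta_f(u_n,v_n)\longrightarrow0$. It suffices to show that $f|_{\dom f}$ is upper semicontinuous at $w:=(u+v)/2$. Indeed, this gives $\liminf\Delta_f(u_n,v_n)\ge\Delta_f(u,v)>0$, a contradiction.

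If $w$ is in the relative interior of $\dom f$, use Fact~\ref{f:usc}. Otherwise we are in case (ii), $\dom f$ is two-dimensional, and $w$ is a boundary point. A supporting line at $w$ contains $u$ and $v$. Choose $p\in\dom f$ off this line. The triangle $\conv\{u,v,p\}$ is a neighbourhood of $w$ relative to $\dom f$, so Fact~\ref{f:usc} applies again.

(iii): Freezing the other blocks shows that each $f_i$ is strongly rotund, and in particular bounded below. Hence each level set of $f$ lies in a product of level sets of the $f_i$. Since $\Delta_f=\sum_i\Delta_{f_i}$, the assertion follows from (ii).
\end{proof}

\begin{corollary}\label{c:BY}
Let $E=\RR^d$ and $L=L^1_E$.
\begin{enumerate}
\item[(i)] If $d\le2$, every strongly rotund $I_\phi$ is uniformly strongly rotund.
\item[(ii)] Let $\mu$ be finite and $\phi(z)=\sum_{i=1}^d\phi_i(z_i)$, where each $\phi_i\colon\RR\to\RX$ is proper, lower semicontinuous and convex, with $\phi_i^*$ differentiable on $\RR$. Then $I_\phi$ is uniformly strongly rotund.
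\end{enumerate}
\end{corollary}

\begin{proof}
(i): Combine Theorem~\ref{t:L1}, Proposition~\ref{p:fd}(ii) and Theorem~\ref{t:unif}.

(ii): If $\phi_i$ were affine with slope $a$ on a nondegenerate interval, that interval would lie in $\partial\phi_i^*(a)$. So each $\phi_i$, and hence $\phi$, is strictly convex on its domain. Since $\phi^*$ is finite and continuous on $\RR^d$, each $h_r$ is a finite constant. Thus (G) holds and $\phi$ has compact level sets. The Kadec property is automatic in $\RR^d$. Apply Proposition~\ref{p:fd}(iii) and Theorem~\ref{t:unif}.
\end{proof}

Part (ii) strengthens the conclusion of \cite[Theorem~3.8]{BY}. Proposition~\ref{p:fd}(i) does the same for the open-domain result \cite[Theorem~3.7]{BY}.

\section{Examples and applications}\label{s:ex}

We first show that the dimension in Corollary~\ref{c:BY}(i) is optimal. The same example shows that the conclusion of \cite[Theorem~6.4]{BY} cannot be made uniform.

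\begin{example}[Dimension three]
Let $q(a,b):=a^2/b$ for $b>0$, $q(0,0):=0$, and $q:=+\infty$ otherwise. Define
\[
\phi(a,b,t):=\max\{q(a,b),t^2\}+(a^2+b^2)-\sqrt{bt}\quad\text{on }[0,1]^3,
\]
and $\phi:=+\infty$ elsewhere. For finite $\mu$, the function $I_\phi$ is strongly rotund on $L^1_{\RR^3}$, but not uniformly so.
\end{example}

\begin{proof}
The three summands are convex and lower semicontinuous on the cube. If $\phi$ were affine on a nondegenerate segment of its domain, each summand would be affine there. The second summand forces $(a,b)$ to be constant, so $t$ varies. If $b>0$, the third summand is not affine. If $b=0$, then $a=0$, and the first summand equals $t^2$. Hence $\phi$ is strictly convex. Its domain is bounded, so Theorem~\ref{t:L1} applies.

Now let $v_n:=(1/n,1/n^2,1)$. Then $\phi(0)=0$, $\phi(v_n)\longrightarrow1$ and $\phi(v_n/2)\longrightarrow1/2$. Thus $\Delta_\phi(0,v_n)\longrightarrow0$ although $\|v_n\|\ge1$. The corresponding constant functions show that $I_\phi$ is not uniformly strongly rotund.
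\end{proof}

In infinite dimension, differentiability of the conjugate no longer suffices, even for a sum of functions of one variable with open domain.

\begin{example}\label{ex:hilbert}
Let $E=\ell^2$, $g_n(t):=t^2/2+t^{2n}$ and $\phi(v):=\sum_ng_n^*(v_n)$. Then $\dom\phi=E$ and $\phi^*$ is Fr\'echet differentiable on $E$. Yet $I_\phi$ is not strongly rotund on $L^1_E[0,1]$.
\end{example}

\begin{proof}
Let $g(y):=\sum_ng_n(y_n)$. On a neighbourhood of any given point of $\ell^2$, we have $|y_n|\le1/2$ for all $n$ beyond a fixed index. There $\sum_ny_n^{2n}$ and its series of derivatives converge uniformly. So $g$ is finite, convex and Fr\'echet differentiable. We have $\phi=g^*\le\frac12\|\cdot\|^2$ and $\phi^*=g$. For the unit vectors $e_n$ we have $g(2e_n)\ge4^n$. Hence $h_2=+\infty$ and (G) fails.
\end{proof}

\begin{example}[Variable exponents]
Let $E\neq\{0\}$ be reflexive, with a strictly convex Kadec--Klee norm. Let $p\colon[0,1]\to\left]1,\infty\right[$ be measurable, with conjugate exponent $p'$, and put $\phi_s(v):=\|v\|^{p(s)}/p(s)$. Each $\phi_s$ is strongly rotund, and $h_r=r^{p'}/p'$. Since $1\le p'\le2^{p'}$, Theorem~\ref{t:L1} shows that $I_\phi$ is strongly rotund on $L^1_E[0,1]$ exactly when
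\[
\int_0^1r^{p'(s)}\,{\rm d}s<+\infty,\quad\forall r>1 .
\]
This holds for $p'(s)=2+\sqrt{\log(1/s)}$ and fails for $p'(s)=2+\log(1/s)$. A condition of this form also governs almost-compact embeddings of variable exponent spaces \cite{EGN}.
\end{example}

\begin{example}[Best entropy estimates]
Let $\mu(S)=1$, let $\phi$ be independent of $s$ with $\min\phi=0$, and let $I_\phi$ be strongly rotund on $L^1_E$. Take $C_n$ and $x_n$ as in Fact~\ref{f:BL} for $f=I_\phi$, and put $V_n:=I_\phi(x_n)$ for $n\in\NN\cup\{\infty\}$.
\begin{enumerate}
\item[(i)] We have $x_n\longrightarrow x_\infty$ in every decomposable space $L$ on which $I_\phi$ is proper and satisfies (G1). For the Boltzmann--Shannon integrand $\sum_{i=1}^d(v_i\log v_i-v_i+1)$ on $\RR^d_+$, this gives convergence in the norm of $L\log L$.
\item[(ii)] Suppose that $\phi$ is uniformly strongly rotund, and let $R(t):=\diam\{\phi\le t\}$. Then, for all $\varepsilon,t>0$,
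\[
\|x_n-x_\infty\|_1\le\varepsilon+\frac{R(t)}{2\,\delta_\phi(\varepsilon,t)}\,(V_\infty-V_n)+\frac{2R(t)}{t}\,V_\infty .
\]
Here $R(t)/t\longrightarrow0$ as $t\longrightarrow\infty$ whenever $\phi$ has the growth in Corollary~\ref{c:auto}(i).
\end{enumerate}
\end{example}

\begin{proof}
(i): By (G1), $x_n$ and $x_\infty$ belong to $L$. Apply Fact~\ref{f:BL} and Proposition~\ref{p:kadec}. Functions of finite Boltzmann--Shannon entropy lie in $L\log L$, whose norm is absolutely continuous, so (G1) holds there.

(ii): Contracting towards the minimizer of $\phi$ shows that $R(t')\le t'R(t)/t$ for $t'\ge t$. For $u,v\in\dom\phi$ we deduce that
\[
\|u-v\|\le\varepsilon+\frac{R(t)}{\delta_\phi(\varepsilon,t)}\Delta_\phi(u,v)+\frac{R(t)}t\big(\phi(u)+\phi(v)\big).
\]
Indeed, the last term alone bounds $\|u-v\|$ if $\max\{\phi(u),\phi(v)\}>t$, and otherwise one of the first two does. Integrate this with $u=x_n(s)$ and $v=x_\infty(s)$, and use $V_n\le V_\infty$. Finally, $(x_n+x_\infty)/2\in C_n$, so $\Delta_{I_\phi}(x_n,x_\infty)\le(V_\infty-V_n)/2$. The last assertion follows from $R(t)\le2(t+h_r)/r$ for all $r>0$.
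\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACV} A. Amrani, C. Castaing and M. Valadier, M\'ethodes de troncature appliqu\'ees \`a des probl\`emes de convergence faible ou forte dans $L^1$, \emph{Arch. Rational Mech. Anal.} 117 (1992), 167--191.

\bibitem{Bal} E.J. Balder, On equivalence of strong and weak convergence in $L_1$-spaces under extreme point conditions, \emph{Israel J. Math.} 75 (1991), 21--47.

\bibitem{BL} J.M. Borwein and A.S. Lewis, Strong rotundity and optimization, \emph{SIAM J. Optim.} 4 (1994), 146--158.

\bibitem{BY} J.M. Borwein and L. Yao, Legendre-type integrands and convex integral functions, \emph{J. Convex Anal.} 21 (2014), 261--288. Results are numbered as in arXiv:1208.5217.

\bibitem{CV} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{DS} F. Delbaen and W. Schachermayer, A general version of the fundamental theorem of asset pricing, \emph{Math. Ann.} 300 (1994), 463--520.

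\bibitem{DRS} J. Diestel, W.M. Ruess and W. Schachermayer, Weak compactness in $L^1(\mu,X)$, \emph{Proc. Amer. Math. Soc.} 118 (1993), 447--453.

\bibitem{EGN} D.E. Edmunds, A. Gogatishvili and A. Nekvinda, Almost-compact and compact embeddings of variable exponent spaces, \emph{Studia Math.} 268 (2023).

\bibitem{FL} M. Fabian and S. Lajara, Rotund renormings in spaces of Bochner integrable functions, Preprint 82-2015, Institute of Mathematics, Czech Academy of Sciences, 2015.

\bibitem{James} R.C. James, Weak compactness and reflexivity, \emph{Israel J. Math.} 2 (1964), 101--119.

\bibitem{Klei} H.-A. Klei, A compactness criterion in $L^1(E)$ and Radon--Nikod\'ym theorems for multimeasures, \emph{Bull. Sci. Math.} 112 (1988), 305--324.

\bibitem{LL} B.-L. Lin and P.-K. Lin, Property (H) in Lebesgue--Bochner function spaces, \emph{Proc. Amer. Math. Soc.} 95 (1985), 581--584.

\bibitem{LLT} B.-L. Lin, P.-K. Lin and S.L. Troyanski, Characterizations of denting points, \emph{Proc. Amer. Math. Soc.} 102 (1988), 526--528.

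\bibitem{Lin} P.-K. Lin, \emph{K\"othe--Bochner Function Spaces}, Birkh\"auser, 2004.

\bibitem{RockCA} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{RockWC} R.T. Rockafellar, Weak compactness of level sets of integral functionals, in \emph{Troisi\`eme Colloque sur l'Analyse Fonctionnelle (Li\`ege, 1970)}, Vander, 1971.

\bibitem{Rze} T. Rze\.zuchowski, Strong convergence of selections implied by weak, \emph{Bull. Austral. Math. Soc.} 39 (1989), 201--214.

\bibitem{ST} M.A. Smith and B. Turett, Rotundity in Lebesgue--Bochner function spaces, \emph{Trans. Amer. Math. Soc.} 257 (1980), 105--118.

\bibitem{Syc} M. Sychev, Young measure approach to characterization of behaviour of integral functionals on weakly convergent sequences by means of their integrands, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 15 (1998), 755--782.

\bibitem{Vis} A. Visintin, Strong convergence results related to strict convexity, \emph{Comm. Partial Differential Equations} 9 (1984), 439--466.

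\end{thebibliography}

\end{document}
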